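\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Fundamental Limits of Latent Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the discretization error of a diffusion sampler can be made by the choice of the latent space and the forward process. The error is the Kullback--Leibler divergence between the trajectories of the forward process and the sampler. Consider data whose description at the required fidelity takes $R$ nats, a latent space of dimension $d$, and a first-order sampler with $n$ steps. Under a mild regularity condition on the source, the smallest possible error has order $(\sqrt R+R^2/d)/n$. The lower bound covers all encoders, including random ones that change from step to step, and all denoisers and decoders. It rests on a rigidity property: when the error is small, the log-likelihood of the forward process responds almost linearly to every causal perturbation of unit energy. For lossless deterministic embeddings of a source with entropy $H$ we also find the exact asymptotic value, $(H/\sqrt d+(4\pi H)^{1/4})^2/n$, using a sharp isoperimetric inequality for MMSE curves. Thus the best latent space reduces the number of steps from linear in the information to its square root, and it needs a dimension of order at least $R^{3/2}$ to do so.
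\end{abstract}

\section{Introduction}

The designer of a diffusion model \cite{Ho} has much freedom. The data can be moved to a latent space of any dimension \cite{Rombach}, the noise can be correlated across steps \cite{DDIM}, and the encoder can vary with the noise level \cite{DiffEnc,NDM}. Convergence theory usually fixes these choices and optimizes the step sizes.

Reeves and Pfister \cite{RP} gave an exact formula for the divergence between the sampler and a comparison process, and deduced that a number of steps nearly linear in the mutual information is sufficient. They note that latent spaces have brought large speedups, and that their guarantees are tied to the comparison process one selects. This raises the question of what the \emph{best} selection can achieve. Known lower bounds do not answer it. They are proved for particular hard targets, and an encoder is free to avoid those.

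This paper answers the question. The main work is a converse that holds for every source and every design.

\subsection{Overview of Main Results}

Let the data $S$ take values in a Polish space with metric $\varrho$. A \emph{model} with $n$ steps and dimension $d$ has three parts. The first is a comparison process
\begin{align}
Y_k=Y_{k-1}+\delta_kX_k+\sqrt{\delta_k}\,N_k,\qquad Y_0=0. \label{eq:Y}
\end{align}
Here $X=(X_1,\dots,X_n)$ consists of square-integrable vectors in $\bbR^d$ that have an \emph{arbitrary} joint law with $S$. The $N_k$ are independent standard Gaussian vectors, independent of $(S,X)$. The second part is a sampler
\begin{align}
Z_k=Z_{k-1}+\delta_kf_k(Z_1,\dots,Z_{k-1})+\sqrt{\delta_k}\,\tilde N_k,\qquad Z_0=0, \label{eq:Z}
\end{align}
with arbitrary functions $f_k$ and independent standard Gaussian vectors $\tilde N_k$. The third is a decoder $g$, whose \emph{distortion} is $\E\varrho(S,g(Y_1,\dots,Y_n))$. The error of the model is
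\begin{align*}
\Delta_n\coloneqq D\big(\mathsf{Law}(Y_1,\dots,Y_n)\,\|\,\mathsf{Law}(Z_1,\dots,Z_n)\big).
\end{align*}
By Pinsker's inequality, the generated sample $g(Z)$ is within total variation $\sqrt{\Delta_n/2}$ of the reconstruction $g(Y)$. For discrete data, $\Delta_n$ is also the amount by which the negative evidence lower bound \cite{VDM}, with the best probabilistic decoder, exceeds the entropy.

We call the model \emph{static} if $X_1=\dots=X_n=x_S$ for a deterministic embedding $s\mapsto x_s$. This is the setting of \cite{RP}. The general form also covers any process that, given the data and some auxiliary randomness, is jointly Gaussian with a fixed nonsingular covariance, when the sampler uses the same conditional covariances. A causal linear change of variables reduces such a pair to \eqref{eq:Y} and \eqref{eq:Z}.

Let $R(\varepsilon)=\inf\{I(S;\hat S):\E\varrho(S,\hat S)\le\varepsilon\}$ be the rate--distortion function. Let $B(\varepsilon)\ge R(\varepsilon)$ be the logarithm of the least number of values of a quantizer of $S$ with distortion at most $\varepsilon$. Logarithms are natural, and $c,C$ denote positive universal constants.

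\begin{theorem}\label{thm:converse}
Every model with distortion at most $\varepsilon$ satisfies $n\Delta_n\ge R(\varepsilon)^2/d$. Moreover, if $R=R(3\varepsilon)>0$ and $B=B(\varepsilon)<\infty$, then in every dimension
\begin{align}
1+n\Delta_n\ \ge\ \frac{c\,R}{\sqrt{B\log(2B/R)}}. \label{eq:main}
\end{align}
\end{theorem}

The next result supplies a matching construction and identifies the constant for static models. For a source with mass function $p$ on a finite set, write $\imath(s)=\log(1/p(s))$, $\imath=\imath(S)$ and $H=\E\imath$. Define
\begin{align*}
L(H,d)\coloneqq\Big(\frac H{\sqrt d}+(4\pi H)^{1/4}\Big)^2 .
\end{align*}

\begin{theorem}\label{thm:exact}
Consider a sequence of finite sources with $H\to\infty$ and $\mathrm{Var}(\imath)=o(H^2)$. Let $d\ge1$ and $n$ vary along the sequence.
\begin{enumerate}
\item[(a)] If $n\to\infty$, then all static models with $\P[g(Y)\ne S]\to0$ satisfy $n\Delta_n\ge(1-o(1))L(H,d)$.
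\item[(b)] If $n/(\log H+H/d)\to\infty$, then there are static models with $\P[g(Y)\neq S]\to0$ and $n\Delta_n\le(1+o(1))L(H,d)$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:order}
Fix $\varepsilon>0$ and consider a sequence of sources with $\varrho\le1$, $R=R(3\varepsilon)\to\infty$ and $B(\varepsilon/2)=O(R)$. If $n/(\log R+R/d)\to\infty$, then the infimum over all models with distortion at most $\varepsilon$ satisfies
\begin{align*}
\inf\Delta_n=\Theta\Big(\frac{\sqrt R+R^2/d}{n}\Big).
\end{align*}
In particular, the least number of steps that permits $\Delta_n\le\eta$, for $\eta\in(0,1]$, is $\Theta((\sqrt R+R^2/d)/\eta)$.
\end{cor}

\begin{remark}
Take any law on strings of length $k$ over a fixed alphabet with entropy $\Omega(k)$, and let $\varrho$ be the normalized Hamming distance. By Fano's inequality, the corollary applies for small $\varepsilon$ with $R=\Theta(k)$. Every latent space of dimension $O(k)$ then needs $\Omega(k)$ steps to reach $\Delta_n\le1$. Raising the dimension lowers the optimal number of steps until $d\asymp k^{3/2}$, where it is $\Theta(\sqrt k)$. No further change of the encoder or the forward process improves this order.
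\end{remark}

\begin{remark}
The scope of the results is as follows. The lower bounds concern $\Delta_n$, and not the law of the decoded sample alone. The exact constant is proved only for static models. The construction uses exact conditional means, and we make no claim about the cost of computing them. Finally, the form of the noise in \eqref{eq:Z} matters for Theorem~\ref{thm:converse}. If its variance were free, a random encoder could make the latent exactly Gaussian and leave all of the work to the decoder.
\end{remark}

Theorem~\ref{thm:converse} is proved in Section~\ref{sec:proof}, and Section~\ref{sec:intuition} explains where the square root comes from. Section~\ref{sec:further} proves Theorem~\ref{thm:exact}(a) and two further results:
\begin{itemize}
\item Theorem~\ref{thm:iso} bounds the slope of every MMSE curve by the Gaussian isoperimetric profile.
\item Theorem~\ref{thm:variance} shows that static models still need about $\sqrt H$ steps when the noise variances are tuned, provided that the signal-to-noise ratio is polynomially bounded.
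\end{itemize}
Theorem~\ref{thm:exact}(b) and Corollary~\ref{cor:order} are proved in Appendix~\ref{app:code}.

\subsection{Background and Related Work}

For a given target, the number of steps is known to be at most nearly linear in the dimension \cite{Benton}, in the mutual information \cite{RP}, and in rate--distortion quantities \cite{AB,Wainwright}. Wainwright \cite{Wainwright} expresses the optimal fine schedule through the square root of the MMSE derivative. We use that allocation rule, and the function $G$ of Section~\ref{sec:further} is his denoising growth complexity. Aghapour, Bayraktar and Zhang \cite{ABZ} bound the MMSE derivative at signal-to-noise ratio $t$ by $O(H^2/t^2)$. Theorem~\ref{thm:iso} improves this to the sharp order $H^{3/2}/t^2$.

For general algorithms and worst-case targets, the number of score queries is $\tilde\Theta(\sqrt d)$ when the scores are sufficiently accurate \cite{XP,Settling}. The hard instances are random codes, which are resolved in a window of relative width about $d^{-1/2}$ \cite{XP,CW}. The abrupt fall of the MMSE for good codes is classical \cite{MGS}. Our question has the opposite quantifier, since the designer picks the target, and random codes of low rate turn out to be the \emph{easiest} targets. The geometry of token embeddings is studied from a different angle in \cite{Popov}.

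Two ideas in our proofs come from elsewhere. Shifting a Brownian path along its own drift is the method by which Eldan and Lee \cite{EL} and Lehec \cite{Lehec} proved the Gaussian form of Talagrand's convolution conjecture. Bounding the sharpness of a transition by the fluctuations of the noise goes back at least to \cite{CCFS}. The main new ingredient is Lemma~\ref{lem:rigid}, which controls how the denoisers react to the shift.

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:proof}

We use two facts about a square-integrable vector observed in Gaussian noise at signal-to-noise ratio $t>0$. If $I(t)$ is the mutual information, $M(t)$ the minimum mean-squared error (MMSE) and $\Sigma_t$ the posterior covariance, then \cite{GSV,PP}
\begin{align}
I'(t)=\tfrac12M(t),\qquad M'(t)=-\E\|\Sigma_t\|_F^2. \label{eq:immse}
\end{align}
We also use the formula of \cite[Lemma~2]{RP}, whose proof applies step by step to our setting. By the chain rule, $\Delta_n=\sum_kD_k$, where
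\begin{align}
D_k=\frac{\delta_k}2\E\|X_k-f_k(Y_1,\dots,Y_{k-1})\|^2-I_k,\qquad I_k=I(X_k;Y_k\mid Y_1,\dots,Y_{k-1}). \label{eq:Dk}
\end{align}
For lower bounds we may therefore assume that each $f_k$ is the conditional mean.

The Gaussian capacity formula gives $I_k\le\frac d2\log(1+2(D_k+I_k)/d)$, and so
\begin{align}
D_k\ge\tfrac d2\big(e^{2I_k/d}-1\big)-I_k\ge I_k^2/d. \label{eq:dim}
\end{align}
Since $\sum_kI_k=I(X;Y)\ge I(S;g(Y))\ge R(\varepsilon)$, the first claim follows from the Cauchy--Schwarz inequality.

For \eqref{eq:main}, rescale the increments so that $\delta_k=1$. Identify $x\in(\bbR^d)^n$ with the step function $x(s)=x_{\lfloor s\rfloor+1}$, and interpolate \eqref{eq:Y} by
\begin{align*}
Y(t)=\int_0^tX(s)\,ds+W(t),\qquad 0\le t\le n,
\end{align*}
where $W$ is a Brownian motion independent of $(S,X)$. Given its values at the integers, the path carries no further information about $(S,X)$. Let $\cF_t$ be generated by $S$, $X$ and $W$ up to time $t$. Time integrals without limits run over $[0,n]$. With $\mu$ the law of $X$, define for a continuous path $y$
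\begin{align*}
\Psi_t(y)=\log\int\exp\Big\{\int_0^t\ip{x,dy}-\frac12\int_0^t\|x\|^2ds\Big\}\mu(dx).
\end{align*}
The exponent is affine in finitely many values of $y$, so $\Psi_t$ is convex. Let $\mu_{t,y}$ be the corresponding normalized tilt of $\mu$. Then $\mu_{t,Y}$ is the posterior law of $X$ at time $t$. Let $m_t$ be the mean of $x(t)$ under $\mu_{t,Y}$. By standard filtering theory \cite[Ch.~7]{LS}, the law of $Y$ is equivalent to Wiener measure, $\hat W(t)=Y(t)-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$, and
\begin{align}
\Psi_t(Y)=\int_0^t\ip{m,dY}-\frac12\int_0^t\|m\|^2ds. \label{eq:filter}
\end{align}

The error $\Delta_n$ gives little control of the posterior covariance at the very end of a step, so we work with a delayed estimate. Put $\hat s=(s+\lfloor s\rfloor)/2$. Let $b_s(y)$ and $K_s(y)$ be the mean and covariance of $x(s)$ under $\mu_{\hat s,y}$, and define the It\^o functional
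\begin{align*}
\Gamma_t(y)=\int_0^t\ip{b_s(y),dy(s)}-\frac12\int_0^t\|b_s(y)\|^2ds .
\end{align*}
Write $A=1+n\Delta_n$.

\begin{lemma}\label{lem:delay}
We have
\begin{align*}
\E\int\|m_s-b_s(Y)\|^2ds\le2\Delta_n,\qquad \E\int\|K_s(Y)\|_F^2\,ds\le8\Delta_n,\qquad \E\sup_t|\Psi_t(Y)-\Gamma_t(Y)|\le CA .
\end{align*}
\end{lemma}
\begin{proof}
Let $M_k(r)$ be the MMSE of $X_k$ given the path up to time $k-1+r$. Applying \eqref{eq:immse} conditionally on the past gives $D_k=\frac12\int_0^1(M_k(0)-M_k(r))\,dr$. Step $k$ contributes $\int_0^1(M_k(r/2)-M_k(r))\,dr\le2D_k$ to the first integral. Its contribution to the second is
\begin{align*}
-\int_0^1M_k'(r/2)\,dr\le2\big(M_k(0)-M_k(1/2)\big)\le8D_k .
\end{align*}
By \eqref{eq:filter}, $\Psi_t(Y)-\Gamma_t(Y)=\int_0^t\ip{m-b,d\hat W}+\frac12\int_0^t\|m-b\|^2ds$. The last claim now follows from Doob's inequality.
\end{proof}

The next lemma is the core of the argument. It bounds the change of $\Psi_n$ under a causal shift of the path, and the shift is allowed to depend on $X$.

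\begin{lemma}[Rigidity]\label{lem:rigid}
Let $v$ be progressively measurable with respect to $(\cF_t)$, with $\int\|v\|^2ds\le1$ and $|\int\ip{v,dW}|\le2$ almost surely. Put $Y^\theta(t)=Y(t)+\theta\int_0^tv_s\,ds$. Then
\begin{align*}
\E\Big|\Psi_n(Y^1)-\Psi_n(Y)-\int\ip{m,v}\,ds\Big|\le CA .
\end{align*}
\end{lemma}
\begin{proof}
Let $|\theta|\le2$. The density $\exp\{-\theta\int\ip{v,dW}-\frac{\theta^2}2\int\|v\|^2ds\}$ is at least $e^{-6}$. By Girsanov's theorem, it turns the law of $(X,Y^\theta)$ into that of $(X,Y)$. Hence
\begin{align}
\E F(X,Y^\theta)\le e^6\,\E F(X,Y)\qquad\text{for all }F\ge0. \label{eq:transfer}
\end{align}

Write $\psi_t(\theta)=\Psi_t(Y^\theta)$, $b_s^\theta=b_s(Y^\theta)$ and $K_s^\theta=K_s(Y^\theta)$. Under $\mu_{\hat s,Y^\theta}$, the variance of $\int_0^{\hat s}\ip{x,v}\,dr$ is $\psi_{\hat s}''(\theta)$, and its covariance with $x(s)$ is $\partial_\theta b^\theta_s$. Therefore
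\begin{align}
\ip{\partial_\theta b_s^\theta,z}^2\le\psi''_{\hat s}(\theta)\,\ip{z,K_s^\theta z}\qquad\text{for all }z\in\bbR^d. \label{eq:CS}
\end{align}
Let $w(\theta)=(4-\theta^2)^4$. This weight decreases with $|\theta|$ and satisfies $|w''|\le C\sqrt w$. Define
\begin{align*}
\rho=\sup_t\int_{-2}^2w(\theta)\psi_t''(\theta)\,d\theta,\qquad
\chi_t(\theta)=\psi_t(\theta)-\Gamma_t(Y)-\theta\int_0^t\ip{b^0,v}\,ds .
\end{align*}
The functions $\psi_t$ and $\chi_t$ differ by an affine function of $\theta$. Two integrations by parts give
\begin{align}
\E\rho\le C\int_{-2}^2\sqrt{w(\theta)}\;\E\sup_t|\chi_t(\theta)|\,d\theta . \label{eq:rho}
\end{align}
The same inequality holds with $\psi_t$ in place of $\chi_t$. Together with \eqref{eq:filter} and \eqref{eq:transfer}, it shows that $\E\rho<\infty$.

We now bound $\chi$ in terms of $\rho$. Substituting $dY^\theta=(X+\theta v)\,ds+dW$ into $\Gamma_t$ gives
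\begin{align}
\chi_t(\theta)=\big[\Psi_t(Y^\theta)-\Gamma_t(Y^\theta)\big]+\int_0^t\ip{b^\theta-b^0,\,dW+\theta v\,ds}+\int_0^t\!\!\int_0^\theta\ip{\partial_\vartheta b_s^\vartheta,\,X(s)-b_s^\vartheta}\,d\vartheta\,ds, \label{eq:chi}
\end{align}
because the last inner integral equals $\frac12\|X(s)-b_s^0\|^2-\frac12\|X(s)-b_s^\theta\|^2$.

By Lemma~\ref{lem:delay} and \eqref{eq:transfer}, the expected supremum of the absolute value of the first term is at most $CA$.

For the second term, \eqref{eq:CS} gives $\|\partial_\vartheta b_s^\vartheta\|^2\le\psi_{\hat s}''(\vartheta)\|K_s^\vartheta\|_F$. Since $w(\theta)\le w(\vartheta)$ for $|\vartheta|\le|\theta|$,
\begin{align*}
w(\theta)\|b_s^\theta-b_s^0\|^2\le\rho\int_{-2}^2\|K_s^\vartheta\|_F\,d\vartheta .
\end{align*}
Lemma~\ref{lem:delay} and \eqref{eq:transfer} give $\E\iint\|K_s^\vartheta\|_F\,d\vartheta\,ds\le C\sqrt{n\Delta_n}\le CA$. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the second term therefore contributes at most
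\begin{align*}
C\,\E\Big(w(\theta)\int\|b^\theta-b^0\|^2ds\Big)^{1/2}\le C\sqrt{A\,\E\rho}
\end{align*}
to $\sqrt{w(\theta)}\,\E\sup_t|\chi_t(\theta)|$.

For the third term, put $q_s^\vartheta=\ip{X(s)-b_s^\vartheta,K_s^\vartheta(X(s)-b_s^\vartheta)}$. Then $\E q_s^\vartheta\le e^6\,\E q_s^0=e^6\,\E\|K_s(Y)\|_F^2$. By \eqref{eq:CS} and Lemma~\ref{lem:delay}, its contribution is at most
\begin{align*}
\E\iint\sqrt{w(\vartheta)\psi''_{\hat s}(\vartheta)\,q_s^\vartheta}\;d\vartheta\,ds\le\sqrt{n\,\E\rho}\,\sqrt{C\Delta_n}\le C\sqrt{A\,\E\rho}.
\end{align*}

Altogether,
\begin{align}
\sqrt{w(\theta)}\;\E\sup_t|\chi_t(\theta)|\le CA+C\sqrt{A\,\E\rho}. \label{eq:chibound}
\end{align}
Inserting this in \eqref{eq:rho} and using $\E\rho<\infty$ yields $\E\rho\le CA$. Then \eqref{eq:chibound} gives $\E|\chi_n(1)|+\E|\chi_n(0)|\le CA$. The quantity in the lemma is $\chi_n(1)-\chi_n(0)+\int\ip{b^0-m,v}\,ds$, and the last integral has $L^1$ norm at most $\sqrt{2\Delta_n}$.
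\end{proof}

It remains to find a shift that changes $\Psi_n$ by a large amount.

\begin{proof}[Proof of \eqref{eq:main}]
Let $U$ be a quantizer of $S$ with at most $e^B$ values and distortion at most $\varepsilon$. Given $\cF_n$, draw $(S',X')$ from the conditional law of $(S,X)$ given the path $Y$. Then $(S',Y)$ has the law of $(S,Y)$. The triangle inequality through $g(Y)$ and $S$ gives $\E\varrho(S',U)\le3\varepsilon$, so
\begin{align*}
J\coloneqq I(U;S')\in[R,B].
\end{align*}
The right side of \eqref{eq:main} increases with $R$, so it suffices to prove the bound with $J$ in place of $R$. We may assume $J\ge8$, since otherwise the bound holds with $c=1/4$.

For a process $z$ adapted to $Y$, let $\cE(z)=\exp\{\int\ip{z,d\hat W}-\frac12\int\|z\|^2ds\}$. This has mean at most one. For each value $a$ of $U$, define $m^a$ as we defined $m$, with $\mu$ replaced by the law of $X$ given $U=a$. Put $u^a=m^a-m$ and $u=u^U$. By Bayes' rule and \eqref{eq:filter},
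\begin{align*}
\frac{\P[U=a\mid Y]}{P_U(a)}=\cE(u^a),\qquad\frac{d\mu_{n,Y}}{d\mu}(x)=\cE(x-m).
\end{align*}

First we bound the energy of $u$. Since $\cE(u^a)^{1/2}e^{\frac18\int\|u^a\|^2ds}=\cE(u^a/2)$, we have $\E[\cE(u)^{-1/2}e^{\frac18\int\|u\|^2ds}]\le1$. Also $\E\,\cE(u)\le\E[1/P_U(U)]\le e^B$. The Cauchy--Schwarz inequality gives $\E e^{\frac1{16}\int\|u\|^2ds}\le e^{B/4}$, and so
\begin{align}
\P\Big[\int\|u\|^2ds\ge20B\Big]\le e^{-B}. \label{eq:energy}
\end{align}

Next we show that $u$ is aligned with the posterior sample. Let $\gamma=\int\ip{u,X'-m}\,ds$, and let $j$ be the information density of $(U,S')$. The law of $(U,(S',X'),Y)$ has density $\cE(u^a)\cE(x-m)$ with respect to the product of its three marginals. Moreover,
\begin{align*}
\cE(u^a)\,\cE(x-m)\,e^{-\int\ip{u^a,x-m}\,ds}=\cE(u^a+x-m).
\end{align*}
Integrating over $Y$ first, we get $\E e^{j-\gamma}\le\int e^j\,d(P_U\otimes P_S)=1$. Hence $\E(j-\gamma)_+\le1$. In addition $j\le\log(1/P_U(U))$, so $\E(j-B)_+\le1$. It follows that for every event $E$,
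\begin{align}
\E[\gamma\one_E]\ge\E[j\one_E]-1\ge J-B\,\P[E^c]-2 . \label{eq:align}
\end{align}

Finally, set $\ell=\log(6B/J)\in[1,B]$ and $\kappa=(20B\ell)^{-1/2}$. Let $v_s=\kappa u_s$ until $\int_0^s\|u\|^2dr$ reaches $20B$ or $|\kappa\int_0^s\ip{u,dW}|$ reaches $2$, and let $v_s=0$ afterwards. Then $\int\|v\|^2ds\le1/\ell$, so Lemma~\ref{lem:rigid} applies. Let $E$ be the event that neither level is reached. By \eqref{eq:energy} and the exponential martingale inequality,
\begin{align*}
\P[E^c]\le e^{-B}+2e^{-2\ell}\le3e^{-\ell}=J/(2B).
\end{align*}
On $E$, Jensen's inequality gives
\begin{align*}
\Psi_n(Y^1)-\Psi_n(Y)-\int\ip{m,v}\,ds=\log\int e^{\int\ip{x-m,v}\,ds}\mu_{n,Y}(dx)\ge\kappa\,\E[\gamma\mid\cF_n].
\end{align*}
Lemma~\ref{lem:rigid} and \eqref{eq:align} now yield $CA\ge\kappa(J/2-2)\ge\kappa J/4$. Since $\ell\le3\log(2B/J)$, this proves \eqref{eq:main}.
\end{proof}

\section{The Square Root: Intuition and Connections}\label{sec:intuition}

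This section is informal and is not used in the proofs.

Embed $e^H$ equally likely symbols as orthogonal vectors of squared length $2H$. At signal-to-noise ratio $t$, the log-likelihood ratio of the true symbol has mean $tH$ and variance $2tH$. The conditional mean stays near zero until this ratio reaches $H$, and then it jumps to the true vector. The time of the jump has approximately the density $\pi_H$ of $\normal(1,2/H)$. A step of length $\delta$ costs $H\delta/2$ on average if it contains the jump, and almost nothing otherwise. The best grid has spacing proportional to $\pi_H^{-1/2}$, which gives
\begin{align*}
\Delta_n\approx\frac H{2n}\Big(\int\sqrt{\pi_H(t)}\,dt\Big)^2=\frac{2\sqrt{\pi H}}n .
\end{align*}
In dimension $d$ the conditional mean also moves before the jump, as it would for a Gaussian target. That phase alone would cost $H^2/(dn)$. Sharing the steps between the two phases adds the square roots of their costs, which explains the form of $L(H,d)$.

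\subsection{Connection with Feedback Communication}

Suppose that a transmitter sends $\sqrt{\delta_k}(X_k-f_k)$ in round $k$, subtracting the receiver's estimate as in the scheme of Schalkwijk and Kailath \cite{SK}. By \eqref{eq:Dk}, $2\Delta_n$ is the energy spent beyond the Shannon limit $2I(X;Y)$. For $n=1$, the order $\sqrt H$ is the familiar energy penalty of communication without feedback \cite{PPV}. For larger $n$, the grid plays the role of the decoding times of a stop-feedback code \cite{YKE}. Theorem~\ref{thm:converse} says that neither subtracting estimates nor sending auxiliary randomness reduces the penalty by more than a factor of order $n$.

\subsection{Connection with Talagrand's Convolution Conjecture}

When $n=1$ and $f_1=0$, the sampler outputs pure noise. A small $\Delta_1$ and reliable decoding would force the log-likelihood ratio of $Y$ given $S$, relative to noise, to concentrate near $H$. The theorem of \cite{EL,Lehec} rules this out on scales below $\sqrt H$. With several steps, the reference law itself reacts when the path is shifted, and this reaction does permit concentration once $n\gg\sqrt H$. Lemma~\ref{lem:rigid} shows that the size of the reaction is $O(1+n\Delta_n)$.

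\section{Additional Results}\label{sec:further}

In this section the sources are as in Theorem~\ref{thm:exact} and the models are static. We return to the original time scale, with $X=x_S$, $Y(t)=tX+W(t)$, $t_k=\delta_1+\dots+\delta_k$ and $T=t_n$. Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance, and let $e_t=X-m_t$.

\subsection{An Isoperimetric Inequality for MMSE Curves}

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\Upsilon=\phi\circ\Phi^{-1}$ on $[0,1]$. Define
\begin{align*}
G(t)=I(t)-\tfrac t2M(t),\qquad q(t)=\frac{G(t)}H,\qquad\sigma(t)=\sqrt{\frac2H}\;tq'(t)=\frac{t^2\,\E\|\Sigma_t\|_F^2}{H\sqrt{2H}} .
\end{align*}
The function $q$ is nondecreasing with values in $[0,1]$, and $q(0)=\sigma(0)=0$.

\begin{theorem}\label{thm:iso}
Uniformly over all dimensions, all embeddings and all $0\le s\le t$,
\begin{align*}
|\sigma(t)-\sigma(s)|\le\Upsilon\big(q(t)-q(s)\big)+o(1).
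\end{align*}
In particular, $\sigma(t)\le\Upsilon(q(t))+o(1)$ and $t^2|M'(t)|\le(\pi^{-1/2}+o(1))H^{3/2}$.
\end{theorem}
\begin{proof}
Let $S'$ be an independent posterior sample given $Y(t)$, and let $X'=x_{S'}$. The density of $Y(t)$ is at least the geometric mean of any two of its weighted components. Hence $\P[S=a,S'=a']\le\sqrt{p(a)p(a')}\,e^{-t\|x_a-x_{a'}\|^2/8}$, and
\begin{align*}
\E\exp\big\{t\|X-X'\|^2/8-(\imath(S)+\imath(S'))/2\big\}\le1 .
\end{align*}
With Jensen's inequality, this gives a moment bound akin to that of \cite{ABZ}: for large $H$,
\begin{align}
t^2\,\E\|e_t\|^4\le t^2\,\E\|X-X'\|^4\le CH^2. \label{eq:fourth}
\end{align}

Let $\cM_t=\int_0^t\ip{e,dW}$. By \eqref{eq:filter}, the information density of $(S,Y(t))$ is
\begin{align}
j_t=\cM_t+\frac12\int_0^t\|e_r\|^2dr\le\imath, \label{eq:jt}
\end{align}
and $\E\cM_t^2=2I(t)\le2H$. Gaussian integration by parts (the derivative of Girsanov's formula at $\theta=0$) gives
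\begin{align*}
\E[F(X,Y(t))\cM_t]=\E\Big\langle\nabla_yF,\ te_t+\int_0^t(m_t-m_r)\,dr\Big\rangle .
\end{align*}
We apply this to $j_t$ and $\|e_t\|^2$, whose gradients are $e_t$ and $-2\Sigma_te_t$. Both gradients have conditional mean zero given the path up to time $t$, so the last integral drops out. Thus
\begin{align}
\E[j_t\cM_t]=tM(t)\in[0,2H],\qquad-\E\big[\tfrac t2\|e_t\|^2\cM_t\big]=t^2\,\E\|\Sigma_t\|_F^2. \label{eq:ibp}
\end{align}
With \eqref{eq:fourth}, this already shows that $t^2\,\E\|\Sigma_t\|_F^2\le CH^{3/2}$.

Put $\xi_t=j_t-\frac t2\|e_t\|^2$, so that $\E\xi_t=G(t)$. Since $\E[\xi_s\cM_t]=\E[\xi_s\cM_s]$, we obtain from \eqref{eq:ibp}
\begin{align}
H\sqrt{2H}\,\big(\sigma(t)-\sigma(s)\big)=\E[(\xi_t-\xi_s)\cM_t]+O(H). \label{eq:two}
\end{align}
We show that the first factor on the right essentially lies in $[0,H]$, and that the second is dominated by a Gaussian.

Let $z=\int_0^t(m_t-m_{r\vee s})\,dr$. By \eqref{eq:jt} and convexity,
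\begin{align*}
\xi_t-\xi_s=\cM_t-\cM_s+\frac12\int_0^t\big(\|e_{r\vee s}\|^2-\|e_t\|^2\big)dr\ge\cM_t-\cM_s+\ip{e_t,z}.
\end{align*}
Minkowski's inequality and \eqref{eq:fourth} give $\E\|z\|^4\le Ct^2H^2$. Hence
\begin{align*}
\E\ip{e_t,z}^2=\E\ip{z,\Sigma_tz}\le\big(\E\|\Sigma_t\|_F^2\;\E\|z\|^4\big)^{1/2}\le CH^{7/4}.
\end{align*}
So the negative part of $\xi_t-\xi_s$ has $L^2$ norm $O(H^{7/8})$, and the same holds for $\xi_s=\xi_s-\xi_0$. Also $\xi_t-\xi_s\le\imath+(\xi_s)_-$. Therefore $\xi_t-\xi_s$ is within $o(H)$ in $L^2$ of $H\zeta$, for a random variable $\zeta\in[0,1]$ with $\E\zeta=q(t)-q(s)+o(1)$.

By \eqref{eq:jt}, the quadratic variation of $\cM$ at time $t$ is at most $2\imath-2\cM_t$. Its expected excess over $2H$ is thus $o(H)$. Stop $\cM$ when the variation reaches $2H$. Let $\tilde\cM$ and $Q\le2H$ be the value and the variation of the stopped martingale at time $t$. Then $\E(\cM_t-\tilde\cM)^2=o(H)$. For an independent standard Gaussian $N$, the variable $\tilde\cM+\sqrt{2H-Q}\,N$ has law $\normal(0,2H)$, because $\E e^{i\lambda\tilde\cM+\lambda^2Q/2}=1$ for real $\lambda$. The Neyman--Pearson lemma gives
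\begin{align*}
|\E[\zeta\tilde\cM]|=\big|\E\big[\zeta\big(\tilde\cM+\sqrt{2H-Q}\,N\big)\big]\big|\le\sqrt{2H}\,\Upsilon(\E\zeta).
\end{align*}
The theorem follows from \eqref{eq:two} and the uniform continuity of $\Upsilon$.
\end{proof}

\subsection{The Exact Constant}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Let $\varepsilon\to0$ be the error probability. Fano's argument gives $H-I(T)\le\log2+\E[\imath\one\{g(Y)\ne S\}]=o(H)$. At time $T$ we have $\P[S\ne S']\le2\varepsilon$, so \eqref{eq:fourth} gives
\begin{align}
TM(T)=\tfrac T2\E\|X-X'\|^2\le C\sqrt\varepsilon\,H. \label{eq:end}
\end{align}
Hence $q(T)\to1$.

Refining the grid does not increase $\Delta_n$. After adding $O(\sqrt n)$ points, we may assume that every increment $q_k=q(t_k)-q(t_{k-1})$ is at most $n^{-1/2}$. Let $\sigma_k$ be the maximum of $\sigma$ on step $k$. By Theorem~\ref{thm:iso}, $\sigma$ varies by $o(1)$ within each step, and $\sigma_k\le\Upsilon(q(t_k))+o(1)$. On step $k$ we have $\log(t_k/t)\ge\sqrt{2/H}\,(q(t_k)-q(t))/\sigma_k$. By \eqref{eq:immse} and \eqref{eq:Dk},
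\begin{align}
D_k=\int_{t_{k-1}}^{t_k}\Big(\frac{t_k}t-1\Big)dG(t)\ge H\int_{t_{k-1}}^{t_k}\log\frac{t_k}t\,dq(t)\ge\sqrt{\frac H2}\,\frac{q_k^2}{\sigma_k}. \label{eq:steep}
\end{align}

Fix $\theta\in(0,1)$ and call step $k$ steep if $\sigma_k\ge\theta^4$. For large $H$, we have $\sigma\ge\theta^4/2$ throughout the steep steps. Their total length in $\log t$ is therefore $O(H^{-1/2})$. Since $tI'(t)\le H$, they contribute only $o(H)$ to $\sum_kI_k=I(T)$.

Put $a_k=(H/2)^{1/4}q_k/\sqrt{\Upsilon(q(t_k))+\theta^2}$. For a steep step, \eqref{eq:steep} gives $\sqrt{D_k}\ge a_k$. For any other step, a convex combination of \eqref{eq:dim} and \eqref{eq:steep} gives
\begin{align*}
\sqrt{D_k}\ge(1-\theta)\frac{I_k}{\sqrt d}+\theta\,(H/2)^{1/4}\frac{q_k}{\theta^2}\ge(1-\theta)\frac{I_k}{\sqrt d}+a_k .
\end{align*}
Summing over $k$ and using the Cauchy--Schwarz inequality,
\begin{align*}
\sqrt{(1+o(1))\,n\Delta_n}\ge(1-\theta-o(1))\frac H{\sqrt d}+(H/2)^{1/4}\Big(\int_0^1\frac{dq}{\sqrt{\Upsilon(q)+\theta^2}}-o(1)\Big).
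\end{align*}
As $\theta\to0$, the integral tends to $\int_\bbR\sqrt\phi=(8\pi)^{1/4}$. This proves the claim.
\end{proof}

\subsection{Tuning the Noise Variances}

\begin{theorem}\label{thm:variance}
Replace the noise in \eqref{eq:Z} by $\beta_k\tilde N_k$, for arbitrary constants $\beta_k>0$. Let $\Lambda=\log(2+TM(0))$. If the error probability of a static model satisfies $\varepsilon\Lambda^2\to0$, then $n\Delta_n\ge c\sqrt H/\Lambda^2$ for large $H$.
\end{theorem}
\begin{proof}
With the best choice of $\beta_k$, step $k$ costs
\begin{align*}
\frac d2\log\Big(1+\frac{\delta_kM(t_{k-1})}d\Big)-I_k=\frac12\int_{t_{k-1}}^{t_k}\big(\hat M(t)-M(t)\big)dt,\qquad\frac1{\hat M(t)}=\frac1{M(t_{k-1})}+\frac{t-t_{k-1}}d .
\end{align*}
Since $-M'\ge M^2/d$, we have $\hat M\ge M$ and $tM(t)\le d$. The latter implies that $t\hat M(t)$ is nondecreasing.

Put $h(t)=tM(t)/2$. For any $s$ in the step, the cost is then at least $\int_s^{t_k}(h(s)-h(t))_+\,dt/t$. Theorem~\ref{thm:iso} gives $th'(t)\ge-CH^{3/2}$, so this is at least $c\,(h(s)-h(t_k))_+^2/H^{3/2}$. Let $t_*$ maximize $h$ on $[0,T]$. Take $s=t_{k-1}\vee t_*$ and sum over the steps with $t_k\ge t_*$ to get
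\begin{align*}
n\Delta_n\ge c\,\big(h(t_*)-h(T)\big)^2/H^{3/2}.
\end{align*}
Finally, $(1-o(1))H=\int_0^Th(t)\,dt/t\le\frac12+\Lambda h(t_*)$, while $h(T)=o(H/\Lambda)$ by \eqref{eq:end}.
\end{proof}

\appendix

\section{Random Coding Bound}\label{app:code}

We prove Theorem~\ref{thm:exact}(b) with a Gaussian code. The powers are chosen so that every typical symbol becomes decodable near $t=1$.

Since $\mathrm{Var}(\imath)=o(H^2)$, there is a set of typical symbols, of probability $1-o(1)$, on which $\imath(s)=(1+o(1))H$ uniformly. Give such a symbol the class $\nu(s)=\lceil\imath(s)\rceil$, and give all other symbols the class $0$. The entropy of $\nu=\nu(S)$ is $O(\log H)$. For a class $k$, put
\begin{align*}
P_k=e^{2k/d}-1,\qquad F_k(t)=\tfrac d2\log(1+tP_k),
\end{align*}
so that $F_k(1)=k$. Draw $x_s\sim\normal(0,P_{\nu(s)}\Id)$ independently.

Let $\bar I(t)$ be the average of $I(t)$ over the code, which is increasing and concave. Let $t^+$ denote the first grid point after $t$. With conditional means in the sampler, \eqref{eq:Dk} shows that the average of $\Delta_n$ is $\int_0^T(t^+-t)\,d(-\bar I'(t))$.

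For the input law $\normal(0,P_k\Id)$, the information density at time $t$ equals $F_k(t)+\eta_t$. Here $\eta_t$ has the law of $\sqrt{tP_k/(1+tP_k)}\,\ip{N,N'}$, with $N,N'$ independent standard Gaussian vectors. In particular, $\eta_t$ is symmetric with variance $2tF_k'(t)$. Define $F(t)=\E F_\nu(t\wedge1)$.

\begin{lemma}\label{lem:code}
Uniformly in $t\ge0$,
\begin{align}
\bar I(t)&=\E\min\{\nu,F_\nu(t)+\eta_t\}+O(\log H), \label{eq:Imin}\\
|\bar I(t)-F(t)|&\le C\log H+1/|t-1|. \label{eq:IF}
\end{align}
\end{lemma}
\begin{proof}
Conditioning on $\nu$ changes the mutual information by $O(\log H)$. Given the class, let $r$ be the output density of the code and $r_0$ that of the Gaussian input. Put $\alpha=\log(1/p(S\mid\nu))$ and $\beta=F_\nu(t)+\eta_t$. The information density of the code is $\beta+\log(r_0/r)$.

This is at most $\alpha$, and hence at most $\min\{\alpha,\beta\}+\log_+(r_0/r)$. The last term has mean at most one. In the other direction, averaging $r$ over the other codewords and using Jensen's inequality bounds the mean information density below by
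\begin{align*}
-\E\log(e^{-\alpha}+e^{-\beta})\ge\E\min\{\alpha,\beta\}-\log2 .
\end{align*}
Since $\E[|\alpha-\nu|\one\{\nu\ne0\}]=O(\log H)$, and $\beta=0$ when $\nu=0$, this proves \eqref{eq:Imin}.

For a class $k\neq0$, let $y=|F_k(t)-k|$. Then
\begin{align*}
F_k(t\wedge1)-\E\min\{k,F_k(t)+\eta_t\}=\E(\eta_t-y)_+\le tF_k'(t)/(2y).
\end{align*}
For $t>1$, concavity gives $y\ge(t-1)F_k'(t)$. For $t<1$, it gives $y\ge(1-t)F_k'(1)\ge(1-t)\,tF_k'(t)$. These bounds imply \eqref{eq:IF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Take $T=H$, fix $\omega\in(0,1/4)$, and put $\tau=\sqrt{2/H}$. We divide $[0,T]$ into $O(\log H)$ blocks. Say that a block has \emph{price} $a$ if, with $N+1$ steps, its contribution to the average of $\Delta_n$ can be made at most $a/N$. A uniform grid with a random offset shows that a block $[s,t]$ has price
\begin{align}
\tfrac12(t-s)\big(\bar I'(s)-\bar I'(t)\big). \label{eq:price}
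\end{align}

We need estimates of $\bar I'$. Let $t\ge1/2$ and $y=|t-1|>0$. Comparing $\bar I'(t)$ with the secants over $[t-y/2,t]$ and $[t,t+y/2]$, and using \eqref{eq:IF}, gives
\begin{align}
|\bar I'(t)-F'(t)|\le C\Big(\frac1{y^2}+\frac{\log H}y\Big)+y\max_{|s-t|\le y/2}|F''(s)|. \label{eq:der}
\end{align}
For $s>1$ we have $F'(s)=F''(s)=0$. For $1/4\le s<1$ and $k\ne0$, we have $F_k'(s)\le CH$ and
\begin{align}
-F_k''(s)=2F_k'(s)^2/d=F_k'(s)/(s+1/P_k). \label{eq:F2}
\end{align}

\emph{The first block} is $[0,b]$ with $b=1-\omega$. Let $s_0=1/\max_kP_k\le d/H$. Use a randomly offset grid that is uniform in $\log(t+s_0)$. Its mesh is at most $(1+o(1))\,2H/(dN)$. We will take $N\ge\omega n$, so the mesh tends to zero. The price is therefore at most $(1+o(1))H/d$ times
\begin{align*}
\int_0^b(t+s_0)\,d(-\bar I'(t))=\bar I(b)-(b+s_0)\bar I'(b)+s_0\bar I'(0).
\end{align*}
With $F$ in place of $\bar I$, this quantity is at most $F(b)\le(1+o(1))H$, by \eqref{eq:F2}. We have $\bar I'(0)\le F'(0)$. So by \eqref{eq:IF}, \eqref{eq:der} and \eqref{eq:F2}, returning to $\bar I$ adds at most $C\omega H+C\omega^{-2}(1+s_0)\log H$. The price is thus at most $(1+C\omega)H^2/d+o(L(H,d))$.

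\emph{The intermediate blocks} cover $[1-\omega,1-\tau/\omega]$ and $[1+\tau/\omega,T]$, and are dyadic in $y=|t-1|$. By \eqref{eq:price}--\eqref{eq:F2}, a block at distance $y$ has price $C(1/y+\log H)$ if it lies to the right of $1$. On the left there is an additional term $Cy^2H^2/d$. The square roots of these prices sum to at most
\begin{align*}
C\big(\sqrt\omega\,H^{1/4}+\log^{3/2}H+\omega H/\sqrt d\big).
\end{align*}

\emph{The central window} is $|t-1|\le\tau/\omega$. If $d\le H^{5/4}$, treat it as one block. Since $t\bar I'(t)\le H$, its price is $C\sqrt H/\omega=o(H^2/d)$.

If $d>H^{5/4}$, then $F_k'=(1+o(1))H$ throughout the window for all $k\ne0$. The central limit theorem and \eqref{eq:Imin} give
\begin{align*}
\frac{\bar I(1+z\tau)-\E\nu}{\sqrt{2H}}\longrightarrow\int\min\{0,z+x\}\,\phi(x)\,dx\qquad\text{for each }z\in\bbR .
\end{align*}
These functions are concave in $z$, so their derivatives converge: $\bar I'(1+z\tau)/H\to1-\Phi(z)$. By \eqref{eq:price}, the block $[1+z\tau,1+z'\tau]$ has price
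\begin{align*}
(1+o(1))\sqrt{H/2}\;(z'-z)\big(\Phi(z')-\Phi(z)\big).
\end{align*}
Cut the window into a large fixed number of equal blocks. The square roots of their prices then sum to at most $(1+\omega+o(1))(H/2)^{1/4}\int\sqrt\phi=(1+\omega+o(1))(4\pi H)^{1/4}$.

\emph{Allocation.} In both cases the prices satisfy $\sum\sqrt a\le(1+C\sqrt\omega+o(1))\sqrt{L(H,d)}$. Distribute $(1-2\omega)n$ steps among the blocks in proportion to $\sqrt a$, and give $\omega n$ more to the first block. Rounding and endpoints use another $O(\log H)=o(n)$ steps. The average of $\Delta_n$ is at most $(\sum\sqrt a)^2/((1-2\omega)n)$. Letting $\omega\to0$ slowly makes this $(1+o(1))L(H,d)/n$.

\emph{Decoding.} For $k\ne0$, the margin $y_k=F_k(T)-k$ satisfies $y_k\ge TF_k'(T)/2$ and $y_k\ge F_k'(1)\log T\ge\frac14\log H$. Declare a typical symbol $s$ if its Gaussian information density at time $T$ exceeds $\nu(s)+y_{\nu(s)}/2$. By Chebyshev's inequality, a true symbol of class $k$ fails this test with probability at most $16/y_k$. By Markov's inequality, a false symbol $s$ passes with probability at most $p(s)H^{-1/8}$. The average error probability $\bar\varepsilon$ therefore tends to zero.

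Let $\bar\Delta$ be the average of $\Delta_n$. Some code, with error probability $\varepsilon$, satisfies $\Delta_n/\bar\Delta+\varepsilon/\sqrt{\bar\varepsilon}\le1+\sqrt{\bar\varepsilon}$. This code has both required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The lower bound is Theorem~\ref{thm:converse}, and it holds for all $n$. For the upper bound, take a quantizer $U$ with distortion at most $\varepsilon/2$ and $e^B$ values, where $B=B(\varepsilon/2)=\Theta(R)$. Use independent randomness to split each value $a$ into $\lceil e^BP_U(a)\rceil$ equally likely copies.

The resulting source has at most $2e^B$ symbols, each of probability at most $e^{-B}$. Hence $\imath\ge B$ and $\E e^{\imath-B}\le2$, so $H=B+O(1)$ and $\mathrm{Var}(\imath)=O(1)$. Apply Theorem~\ref{thm:exact}(b) to this source. The decoder recovers $U$ with probability $1-o(1)$, so its distortion is at most $\varepsilon/2+o(1)$. The statement about the number of steps follows because $(\sqrt R+R^2/d)/(\log R+R/d)\to\infty$.
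\end{proof}

\end{document}
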